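# Nearly parametric rates for conditional quantile estimation in the single functional index model from a continuously observed, randomly censored process

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional forecasting usually starts by cutting a record of length $n$ into $n$ curves. We show that the slow rates associated with this sample disappear when covariate and response are recorded continuously and the window slides along the record. In the single functional index model under independent censoring, with unknown infinite-dimensional index and unknown Lipschitz link, we estimate the conditional distribution in $L^1$ at the almost complete rate $(\log n)^6/\sqrt n$. Regular conditional quantiles inherit this rate. We assume stationarity in continuous time, geometric $\beta$-mixing, a non-flat link, and a density bound satisfied by every Gaussian process. No smoothness of the index, entropy condition or eigenvalue condition is needed. On a subclass with smooth links the rate is minimax up to logarithms, whereas no estimator based on the cut sample can improve on $n^{-1/3}$.

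**Keywords:** Conditional quantile, single functional index, continuous time process, sliding window, censored data, minimax rate

**MSC:** 62G05, 62G20, 62M20, 62N01, 62R10

## 1 Introduction

Conditional quantiles turn a point forecast into a prediction interval. When the available information is a recorded signal, the standard device is to cut it into consecutive curves and treat these as a dependent functional sample. We refer to Bosq [5] for linear forecasts and to Ferraty *et al.* [11] for quantiles.

The single functional index model of Ferraty *et al.* [10] lets the response depend on the curve through one projection. Aït-Saïdi *et al.* [1] chose the projection by cross-validation. Polynomial rates with an unknown index were obtained by Chen *et al.* [8] and, for the index of a Gaussian curve, by Balasubramanian *et al.* [2].

Kadiri *et al.* [14] established uniform rates for kernel conditional quantiles in this model, for censored $\alpha$-mixing samples. They name continuous time processes as a motivation and leave open the case of an unknown index.

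A sample of $n$ curves faces two obstacles. A Lipschitz link costs the univariate rate $n^{-1/3}$ (see Gaïffas and Lecué [12]). An infinite-dimensional index costs a nonparametric rate even for a linear link (see Cai and Yuan [6], and Mas and Roche [17] for autoregression).

For a given real regressor, continuous observation is known to remove the first obstacle. This phenomenon was found for densities by Castellana and Leadbetter [7]; see Bosq [4] for regression and Sköld and Hössjer [22] for differentiable paths. Chesneau and Maillot [9] extended it to functional regressors under an irregularity condition on the curve-valued process. These works do not estimate an index. In engineering, a filter followed by an unknown link is called a Wiener system (see Greblicki and Pawlak [13]). We know of no nearly parametric rate there when both components are infinite-dimensional.

Our purpose is to remove both obstacles at once. Under hypotheses (H0)–(H4) below, the index and the conditional distribution are estimated at the rate $(\log n)^6/\sqrt n$. Within a time unit the noise may have arbitrary dependence, and it may depend on the signal itself. So the gain does not come from assuming many independent errors per unit of time.

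The main new fact is Lemma 3.1. The empirical covariance operator of the windows in *one* time unit is already dominated by the true operator, up to a logarithmic factor and a negligible ridge term. This is related to norm bounds for random Toeplitz and circulant matrices (Meckes [18], Krahmer *et al.* [16]), which Oymak and Ozay [20] used in linear system identification. Those bounds concern independent inputs, while ours allows any spectrum. Our iteration is a weighted and preconditioned relative of the Isotron of Kalai and Sastry [15].

## 2 The model and the estimates

### 2.1 The continuous time framework

Let $(Z_s,T_s,C_s)_{s\in\mathbb R}$ be a strictly stationary process with càdlàg paths. Here $Z$ is the real signal, $T_s\ge0$ is the quantity to be forecast at time $s$, and $C_s\in[0,\infty]$ censors it. The functional covariate is the window
$$X_s=(Z_{s-u})_{0\le u\le1}\in\mathcal H=L^2[0,1].$$
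We observe $X_s$, $Y_s=\min(T_s,C_s)$ and $\delta_s=\mathbf 1\{T_s\le C_s\}$ for $0\le s\le n$.

Write $(X,Y)=(X_0,Y_0)$ and $\Gamma=\mathbb E[X\otimes X]$. For a positive operator $A$ put $|\eta|_A=\langle\eta,A\eta\rangle^{1/2}$. Fix $\tau>0$, and regard
$$R=(\mathbf 1\{Y>t\})_{0\le t\le\tau}$$
as an element of $\mathcal E=L^2([0,\tau],dt/\tau)$. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$. Inside $\mathbb E$ and $\|\cdot\|_p$, estimators are held fixed and $(X,Y)$ is a new observation.

### 2.2 The estimators

Let $K\ge1$ be the constant in the hypotheses below. Set
$$\ell=\log n,\quad M=\lceil\ell^2\rceil,\quad m=\Big\lfloor\frac{n}{(M+2)(2M+3)}\Big\rfloor,\quad h=m^{-1/2},\quad\lambda=n^{-2K-2}.$$
Thus $h\asymp\ell^2/\sqrt n$. Divide the times $s_i=(i-1)(M+2)$, $i\le m(2M+3)$, into $2M+3$ groups of size $m$. For a group, put
$$P_mf=\frac1m\sum_{i\in\text{group}}\int_{s_i}^{s_i+1}f(X_s,Y_s)\,ds .$$

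Partition $\mathbb R$ into cells $[jb,(j+1)b)$, with $b=h$ unless stated otherwise. If $\langle\vartheta,x\rangle$ lies in the cell $I$, define
$$\widehat S_\vartheta(t|x)=\frac{P_m\mathbf 1\{\langle\vartheta,X\rangle\in I,\ Y>t\}}{P_m\mathbf 1\{\langle\vartheta,X\rangle\in I\}},\qquad S_\vartheta(t|x)=\mathbb P(Y>t\mid\langle\vartheta,X\rangle\in I).$$
Ratios with zero denominator are set to zero. No group is used twice in the following steps.

**Step 1** (one group). Compute $A=P_m[X\otimes X]+\lambda\,\mathrm{Id}$.

**Step 2** (one group). Let $k=\lfloor\sqrt\ell\rfloor$ and $a=1/\lceil\log k\rceil$. In the span of the first $k$ eigenfunctions of $A$, take a maximal $1/k$-separated subset $\mathcal N$ of $\{\vartheta:|\vartheta|_A=1,\ \|\vartheta\|\le k\}$. If this set is empty, take $\mathcal N=\{0\}$. For large $n$, $|\mathcal N|\le(1+2k^2)^k\le n$.

Let $\mathcal G$ consist of the $K$-Lipschitz maps from $\mathbb R$ to the unit ball of $\mathcal E$ that are affine between consecutive points of $a\mathbb Z$ and constant on each side of $[-1/a,1/a]$. Let $(\theta_0,\widehat\varphi)$ minimize
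$$P_m\|R-\varphi(\langle\vartheta,X\rangle)\|^2\quad\text{over }\mathcal N\times\mathcal G.$$
Put $w(x)=\widehat\varphi\,'(\langle\theta_0,x\rangle)$, using the right derivative.

**Step 3** (two groups per iteration). Let $\mu=\ell^{-1/2}$. For $0\le j<M$, compute $\widehat S_{\theta_j}$ on one group and, on the next,
$$D_j=P_m\big[\langle R-\widehat S_{\theta_j}(\cdot|X),w(X)\rangle_{\mathcal E}\,X\big]-\lambda\theta_j,\qquad\theta_{j+1}=\theta_j+\mu A^{-1}D_j .$$

**Step 4** (one group). Put $\widehat\theta=\theta_M$. Let $\bar G_m$ be the Kaplan–Meier estimator of the censoring survival function, computed from the pairs $(Y_{s_i},\delta_{s_i})$. Set
$$\widehat F(t|x)=1-\frac{\widehat S_{\widehat\theta}(t|x)}{\bar G_m(t)},\qquad\widehat\zeta(\gamma,x)=\tau\wedge\inf\{t\in[0,\tau]:\widehat F(t|x)\ge\gamma\}.$$

### 2.3 Assumptions on the process

Let $\mathcal L$ be the closed linear span of $\{Z_s:|s|\le2\}$ in $L^2(\mathbb P)$.

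**(H0)** The $\beta$-mixing coefficients of $(Z,T,C)$ satisfy $\beta(s)\le Ke^{-s/K}$.

**(H1)** $\mathbb EZ_0=0$ and $\mathbb EZ_0^2=1$. Every orthonormal pair in $\mathcal L$ has a joint density bounded by $Ke^{-|z|/K}$, $z\in\mathbb R^2$.

**(H2)** $C_0$ is independent of $(X_0,T_0)$ and has a continuous survival function $\bar G$. Moreover $\mathbb P(Y>\tau)\ge1/K$.

### 2.4 The semiparametric model

**(H3)** $\mathbb P(T_0\le t\mid X)=F(t,U)$ for $t\le\tau$, where $0\le F\le1$ and $\mathbb EU^2=1$. For every $\rho\in(0,1)$ there is $\theta^{(\rho)}\in\mathcal H$ with
$$\|U-\langle\theta^{(\rho)},X\rangle\|_2\le\rho,\qquad\|\theta^{(\rho)}\|\le K\rho^{-K}.$$

**(H4)** Each $F(t,\cdot)$ is $K$-Lipschitz, and $\int_0^\tau\mathbb E[\partial_uF(t,U)^2]\,dt>0$.

For quantiles we fix $\gamma\in(0,1)$, $p\ge1$ and a Borel set $\mathcal S\subset\mathbb R$, and assume:

**(H5)** For $u\in\mathcal S$, the $\gamma$-quantile $\zeta(\gamma,u)$ lies in $[0,\tau]$, and $|F(t,u)-\gamma|\ge|t-\zeta(\gamma,u)|^p/K$ on $[0,\tau]$.

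We write $\mathcal P(K)$ for the models satisfying (H0)–(H4) in which, in addition, $\partial_uF(t,\cdot)$ is $K$-Lipschitz and the integral in (H4) is at least $1/K$.

**Remark 2.1.**

- (H1) holds for all standardized Gaussian processes. It also holds, after standardization, when the law of $Z$ on $[-2,2]$ has a density bounded above and below with respect to a Gaussian law. By Girsanov's and Itô's formulas, this covers stationary diffusions $dZ_s=(-Z_s+f(Z_s))ds+dW_s$ with $f\in C^1_c$.
- (H3) contains the usual model $U=\langle\theta,X\rangle$, with any $\theta$ such that $\|\theta\|\le K$. If $Z$ is Hölder continuous in mean square, local averaging shows that it also allows point evaluations. An example is $U=Z_0$, the index for forecasting a Markov signal.
- A regular quantile has $p=1$. Larger $p$ corresponds to the flat quantiles of [14].

## 3 Asymptotic study

We write $\lesssim$ for inequality up to a constant independent of $n$, and we take $n$ large. All $o(\cdot)$ terms are bounded by deterministic sequences that do not depend on the iteration. An event is *likely* if its probability is $1-O(n^{-3})$.

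The joint law of the pieces of the process on the intervals $[s_i-1,s_i+2]$ is within $n\beta(M-1)=O(n^{-3})$ of the product law in total variation (Yu [24]). We therefore treat these pieces as independent.

By (H0), $\dim\mathcal L\ge2$. So by (H1), every unit vector of $\mathcal L$ has a density $\lesssim e^{-|u|/(2K)}$. In particular it has exponential tails, and $\|\cdot\|_4\lesssim\|\cdot\|_2$ on $\mathcal L$.

By (H2) and (H3),
$$\mathbb E[R\mid X]=g(U),\qquad g(u)(t)=\bar G(t)\,(1-F(t,u)).$$
The map $g:\mathbb R\to\mathcal E$ is $K$-Lipschitz, hence differentiable almost everywhere. By (H4), $\mathbb P(g'(U)\neq0)>0$. Put $\Gamma_\lambda=\Gamma+\lambda\,\mathrm{Id}$.

### 3.1 Almost complete rate for the functional index

**Proposition 3.1.** *Under (H0)–(H4), with probability $1-O(n^{-2})$ there is a number $c$ with $3/4\le|c|\le5/4$ such that*
$$\|U-c^{-1}\langle\widehat\theta,X\rangle\|_2\lesssim(\log n)^6/\sqrt n .$$
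*The constants are uniform over $\mathcal P(K)$.*

*Proof.* We use five lemmas, proved in Section 6. Their bounds are uniform over $\mathcal P(K)$.

**Lemma 3.1.** *Under (H0) and (H1), with probability at least $1-\lambda^6$,*
$$\int_0^1\langle\eta,X_s\rangle^2ds\lesssim\ell^3\,|\eta|^2_{\Gamma_\lambda}\qquad\text{simultaneously for all }\eta\in\mathcal H.$$

**Lemma 3.2.** *Under (H0) and (H1), it is likely that $\|\Gamma_\lambda^{-1/2}A\Gamma_\lambda^{-1/2}-\mathrm{Id}\|\le n^{-1/3}$.*

**Lemma 3.3.** *Assume (H0) and (H1). Fix $\vartheta$ with $1/2\le|\vartheta|_\Gamma\le2$ and a cell width $b\in[h,1/2]$. Let*
$$d_I=\sup_{t\in\mathbb R}|(P_m-\mathbb E)\mathbf 1\{\langle\vartheta,X\rangle\in I,\ Y>t\}|.$$
*It is likely that*
$$\max_Id_I\lesssim\ell bh\qquad\text{and}\qquad\mathbb E\sup_t|\widehat S_\vartheta(t|X)-S_\vartheta(t|X)|\lesssim\ell^2h .$$

**Lemma 3.4.** *Assume (H0)–(H4).*

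*(i) There is $\kappa>0$ such that, for all nonzero $W\in\mathcal L$ and all measurable $\varphi:\mathbb R\to\mathcal E$,*
$$\|g(U)-\varphi(W)\|_2\ge\kappa\,\mathrm{dist}(U,\mathbb RW).$$

*(ii) Uniformly over $V\in\mathcal L$, as $\|V\|_2\to0$,*
$$\|g(U)-g(U-V)-Vg'(U)\|_2=o(\|V\|_2).$$

**Lemma 3.5.** *Under (H0)–(H4), it is likely that, after possibly replacing $(U,g)$ by $(-U,g(-\,\cdot))$,*
$$\|\langle\theta_0,X\rangle-U\|_2=o(1),\qquad\|w(X)-g'(U)\|_2=o(1).$$

Condition on the first two groups, and assume the conclusions of Lemmas 3.2 and 3.5. Let $\theta^*=\theta^{(1/n)}$, with the corresponding sign. Then
$$\|U-\langle\theta^*,X\rangle\|_2\le1/n,\qquad\sqrt\lambda\,\|\theta^*\|\le K/n,\qquad|\theta^*|_A=1+o(1).$$
Write
$$\theta_j=c_j\theta^*-\eta_j,\qquad\langle\eta_j,A\theta^*\rangle=0,\qquad r_j=|\eta_j|_A .$$
Since $\|\theta_0\|\le k$, we have $|\theta_0-\theta^*|_A=o(1)$. Thus $c_0=1+o(1)$ and $r_0=o(1)$.

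Put $\varepsilon=\ell^4h$. We prove by induction that, for a constant $\kappa_1>0$,
$$r_j^2\le(1-\kappa_1\mu)^jr_0^2+\varepsilon^2,\qquad|c_j-1|\le1/4. \tag{3.1}$$
Assume (3.1) up to $j$. Condition on the groups used so far and drop the subscript from $c_j,\eta_j,r_j,D_j$. Set
$$e=r+\varepsilon=o(1),\qquad W=c^{-1}\langle\theta_j,X\rangle,\qquad V=U-W.$$
Then $\|V-c^{-1}\langle\eta,X\rangle\|_2\le1/n$, so $\|V\|_4\lesssim e$.

Let $Q$ be the identity minus conditional expectation given the cell of $\langle\theta_j,X\rangle$. It is an orthogonal projection of $L^2(\mathbb P;\mathcal E)$. Put
$$\Delta=Qg(U)=g(U)-S_{\theta_j}(\cdot|X).$$
Since $\|Qg(W)\|\le2Kh$ pointwise, $\|\Delta\|_4\lesssim e$. Define
$$\bar D=\mathbb E[\langle\Delta,w(X)\rangle X]-\lambda\theta_j .$$

*The stochastic error.* On the event of Lemma 3.1, the Cauchy–Schwarz inequality gives
$$\Big\|\Gamma_\lambda^{-1/2}\int_0^1\xi_sX_s\,ds\Big\|\lesssim\ell^{3/2}\qquad\text{whenever }|\xi_s|\le K. \tag{3.2}$$
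This holds whatever the dependence between $\xi$ and $X$. Condition on $\widehat S_{\theta_j}$ and take $\xi_s=\langle R_s-\widehat S_{\theta_j}(\cdot|X_s),w(X_s)\rangle$.

Set each summand to zero outside its event from Lemma 3.1. This changes its mean by at most $K\lambda^{-1/2}\lambda^3$, and it is likely that no summand changes. Independent centered Hilbert-valued variables of norm at most $B$ satisfy (Pinelis [21])
$$\mathbb P\Big(\Big\|\sum_{i\le m}\Xi_i\Big\|\ge t\Big)\le2e^{-t^2/(2mB^2)}. \tag{3.3}$$
So it is likely that $D$ is within $O(\ell^2h)$ of its conditional mean in the norm $|\cdot|_{A^{-1}}$.

Next let $|v|_A\le1$. Split according to whether $|\langle v,X\rangle|$ exceeds a large multiple of $\ell$. On the event of Lemma 3.3, this gives
$$\mathbb E\big[\|\widehat S_{\theta_j}(\cdot|X)-S_{\theta_j}(\cdot|X)\|\,|\langle v,X\rangle|\big]\lesssim\ell^3h .$$
Also $\sqrt\lambda\|\theta_j\|\le2K/n+r$, because $A\succeq\lambda\,\mathrm{Id}$. Hence it is likely that
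$$|D-\bar D|_{A^{-1}}\lesssim\ell^3h=o(e),\qquad|\bar D|_{A^{-1}}\lesssim\|\Delta\|_2+\sqrt\lambda\|\theta_j\|\lesssim e. \tag{3.4}$$

*The descent direction.* By Hölder's inequality, replacing $w(X)$ by $g'(U)$ in $\mathbb E\langle\Delta,Vw(X)\rangle$ costs at most
$$\|\Delta\|_4\|V\|_4\|w(X)-g'(U)\|_2=o(e^2).$$
Lemma 3.4(ii) and $\Delta=Q\Delta$ therefore give
$$\mathbb E[\langle\Delta,w(X)\rangle\langle\eta,X\rangle]=c\,\mathbb E\langle\Delta,g(U)-g(W)\rangle+o(e^2)=c\|\Delta\|_2^2+o(e^2).$$
By $A$-orthogonality,
$$\langle\eta,\Gamma\theta^*\rangle=\langle\eta,(\Gamma_\lambda-A)\theta^*\rangle-\lambda\langle\eta,\theta^*\rangle=o(e),$$
and so $\mathbb E[VU]=o(e)$. Consequently
$$\|W\|_2^2\,\mathrm{dist}(U,\mathbb RW)^2=\mathrm{dist}(V,\mathbb RU)^2=c^{-2}|\eta|_\Gamma^2+o(e^2).$$
Finally, $-\lambda\langle\theta_j,\eta\rangle=\lambda\|\eta\|^2+o(e^2)$. Combining these relations with Lemmas 3.4(i) and 3.2, we obtain a constant $\kappa_1>0$, depending only on $\kappa$, such that
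$$\langle\bar D,\eta\rangle\ge\kappa_1r^2-o(e^2). \tag{3.5}$$

*The recursion.* The number $r_{j+1}$ is the $A$-distance from $\theta_{j+1}$ to $\mathbb R\theta^*$. By (3.4), (3.5) and $\mu\to0$,
$$r_{j+1}^2\le|\eta-\mu A^{-1}D|_A^2\le(1-2\kappa_1\mu)r^2+o(\mu e^2)\le(1-\kappa_1\mu)r^2+\kappa_1\mu\varepsilon^2 .$$
Moreover,
$$|c_{j+1}-c_0|\lesssim\mu\sum_{i\le j}(r_i+\varepsilon)\lesssim r_0+M\varepsilon=o(1).$$
This proves (3.1), with total failure probability $O(Mn^{-3})$. Since $\mu M\ge\ell^{3/2}$, we get $r_M\le2\varepsilon\asymp\ell^6/\sqrt n$. $\square$

### 3.2 Almost complete rate for the conditional distribution and quantiles

For any estimator $\widetilde F$, put
$$d(\widetilde F)=\mathbb E\sup_{0\le t\le\tau}|\widetilde F(t|X)-F(t,U)|.$$

**Theorem 3.1.** *Under (H0)–(H4), with probability $1-O(n^{-2})$,*
$$d(\widehat F)\lesssim\frac{(\log n)^6}{\sqrt n}.$$
*If (H5) also holds, then on the same event*
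$$\mathbb E\Big[|\widehat\zeta(\gamma,X)-\zeta(\gamma,U)|^p\,\mathbf 1\{U\in\mathcal S\}\Big]\lesssim\frac{(\log n)^6}{\sqrt n}.$$
*In particular both rates are almost complete. The constants are uniform over $\mathcal P(K)$.*

*Proof.* Let $V=U-c^{-1}\langle\widehat\theta,X\rangle$, as in Proposition 3.1. Each function $u\mapsto g(u)(t)$ is $K$-Lipschitz, so
$$\sup_t|S_{\widehat\theta}(t|X)-g(U)(t)|\le K\big(|V|+\mathbb E[\,|V|\mid\text{cell}\,]+2b\big). \tag{3.6}$$
The right side has expectation $O(\ell^6/\sqrt n)$. Lemma 3.3, applied conditionally on $\widehat\theta$, controls $\widehat S_{\widehat\theta}-S_{\widehat\theta}$.

Bitouzé *et al.* [3] prove that, for an absolute constant $B$,
$$\mathbb P\Big(\sqrt m\,\sup_t\mathbb P(T_0>t)\,|\bar G_m(t)-\bar G(t)|>x\Big)\le2.5\,e^{-2x^2+Bx}.$$
By (H2), it is thus likely that $\sup_{t\le\tau}|\bar G_m-\bar G|\lesssim\sqrt\ell\,h$. Since $\bar G(\tau)\ge1/K$, the first claim follows.

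Now let $U\in\mathcal S$ and $y=\sup_t|\widehat F(t|X)-F(t,U)|$. By (H5), $\widehat F(t|X)-\gamma$ has the sign of $t-\zeta(\gamma,U)$ whenever $|t-\zeta(\gamma,U)|^p>Ky$. Hence
$$|\widehat\zeta(\gamma,X)-\zeta(\gamma,U)|^p\le Ky, \tag{3.7}$$
which gives the second claim. $\square$

### 3.3 Uniform rate outside a negligible set of curves

**Corollary 3.1.** *Assume (H0)–(H5). Suppose that $\mathcal S$ is a compact interval and that the density of $U$ is bounded away from zero on a neighbourhood of $\mathcal S$. Use $b=\ell^8/\sqrt n$ in Step 4. With probability $1-O(n^{-2})$ there is a data-dependent set of curves, of $\mathbb P_X$-measure at most $n^{-2}$, outside which*
$$\sup_{t\le\tau}|\widehat F(t|X)-F(t,U)|+|\widehat\zeta(\gamma,X)-\zeta(\gamma,U)|^p\lesssim\frac{(\log n)^8}{\sqrt n}$$
*uniformly on $\{U\in\mathcal S\}$.*

*Proof.* Discard the curves with $|V|>B\ell\|V\|_2$. For a large constant $B$ they have probability at most $n^{-2}$, and on the others $|V|=o(b)$.

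The cell of a remaining curve with $U\in\mathcal S$ then has probability $\gtrsim b$. Indeed, it contains every remaining curve for which $cU$ lies in the middle half of that cell. On such a cell,
$$\mathbb E[\,|V|\mid\text{cell}\,]\lesssim\ell\|V\|_2+\|V\|_2/(nb),$$
so (3.6) is $O(b)$. The first bound of Lemma 3.3 gives $\sup_t|\widehat S_{\widehat\theta}-S_{\widehat\theta}|\lesssim\ell h$ there. Conclude with the Kaplan–Meier bound and (3.7). $\square$

## 4 Optimality and the cost of cutting the record

**Theorem 4.1.** *Let $\tau=1$ and $\alpha\in(0,1]$. For $K$ large enough, depending on $\alpha$, there is $c>0$ such that the following holds for all large $n$.*

*(i) Every estimator based on the cut sample $(X_i,Y_i,\delta_i)_{i=1}^n$ satisfies*
$$\sup_{\mathcal P(K)}\mathbb P\big(d(\widetilde F)\ge c\,n^{-(1+\alpha)/(4+2\alpha)}\big)\ge c .$$

*(ii) Every estimator based on the continuous record satisfies*
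$$\sup_{\mathcal P(K)}\mathbb P\big(d(\widetilde F)\ge c\,n^{-1/2}\big)\ge c .$$

The exponent in (i) equals $1/3$ at $\alpha=1$ and tends to $1/4$ as $\alpha\to0$. The bound already holds for a known link, a known Gaussian design and no censoring.

*Proof.* Let $Z$ be Gaussian with covariance $(1-|s|^\alpha)_+$, which is a covariance by Pólya's criterion. This process is $1$-dependent and has continuous paths. Take $C\equiv\infty$.

(i) Let $Z'$ be an independent copy of $Z$. For $|\theta|_\Gamma=1$, put
$$T_s=\exp(\langle\theta,X_s\rangle+Z'_s).$$
Then $F(t,u)=\Phi(\log t-u)$, where $\Phi$ is the standard normal distribution function. For large $K$, the model belongs to $\mathcal P(K)$ whenever $\|\theta\|\le K$.

Fix a smooth nonzero $\psi$ supported in $(0,1)$ with $\int\psi=0$. Let $\eta$ lie in the span of the functions $\psi(N\cdot-j)$, $0\le j<N$. Then $\|\eta'\|\lesssim N\|\eta\|$, so at least half of the mass of $|\hat\eta|^2$ lies at frequencies $O(N)$. Since $\int\eta=0$, the identity $|s|^\alpha=c_\alpha\int(1-\cos\omega s)|\omega|^{-1-\alpha}d\omega$ gives
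$$|\eta|_\Gamma^2=c_\alpha\int|\hat\eta(\omega)|^2|\omega|^{-1-\alpha}d\omega\gtrsim N^{-1-\alpha}\|\eta\|^2 .$$

Fix $\bar\theta$ with $|\bar\theta|_\Gamma=1$. The part of this span that is $\Gamma$-orthogonal to $\bar\theta$ has dimension at least $N-1$. By the Varshamov–Gilbert lemma, it contains $e^{c'N}$ vectors $v$ with $|v|_\Gamma=1$ at mutual $\Gamma$-distances at least $1/2$. Put
$$\theta_v=\sqrt{1-\rho^2}\,\bar\theta+\rho v,\qquad N=\lceil n^{1/(2+\alpha)}\rceil,\qquad\rho^2=\frac{c'N}{8n}.$$
Then $|\theta_v|_\Gamma=1$ and $\|\theta_v\|\lesssim1$.

The variables $Z'_1,\dots,Z'_n$ are independent. The Kullback–Leibler divergence between two of these models for the cut sample is therefore
$$\tfrac n2|\theta_v-\theta_{v'}|_\Gamma^2\le c'N/4.$$
The sum and the difference of the two indices are independent Gaussian variables with variances at most $4$. Hence
$$\mathbb E|\Phi(-\langle\theta_v,X\rangle)-\Phi(-\langle\theta_{v'},X\rangle)|\gtrsim|\theta_v-\theta_{v'}|_\Gamma\ge\rho/2 .$$
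Fano's inequality [23, Chapter 2] gives (i), since $\rho\asymp n^{-(1+\alpha)/(4+2\alpha)}$.

(ii) Now let $Z'$ be independent of $Z$ and constant between the points of a unit Poisson process, with independent standard normal values. Its mixing coefficients are at most $e^{-s}$. Consider
$$T_s=\exp(\langle\bar\theta,X_s\rangle+Z'_s+y),\qquad y\in\{0,n^{-1/2}\}.$$
Both models belong to $\mathcal P(K)$. The divergence between their records is at most $(n+1)/(2n)$, while their conditional distributions are at distance $\gtrsim n^{-1/2}$. Le Cam's two-point bound [23, Chapter 2] gives (ii). $\square$

## 5 Remarks on the single index

### 5.1 Forecasting without an index model

Lemma 3.1 also applies to the linear forecast of the whole next curve. No autoregressive model is required. On the group of Step 1, put $\widehat\Psi=P_m[X_{\cdot+1}\otimes X]A^{-1}$, where $(y\otimes x)\eta=\langle x,\eta\rangle y$.

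**Proposition 5.1.** *Under (H0) and (H1),*
$$\mathbb E\|X_1-\widehat\Psi X_0\|^2\le\inf_\Psi\Big\{\mathbb E\|X_1-\Psi X_0\|^2+n^{-2K-2}\|\Psi\|_{HS}^2\Big\}+O_{\mathbb P}\Big(\frac{(\log n)^7}{n}\Big),$$
*where the infimum is over Hilbert–Schmidt operators.*

*Proof.* Let $\Psi_\lambda$ attain the infimum. The penalized risk of $\widehat\Psi$ exceeds it by $\|(\widehat\Psi-\Psi_\lambda)\Gamma_\lambda^{1/2}\|_{HS}^2$.

Put $\xi_s=X_{s+1}-\Psi_\lambda X_s$. Comparison with $\Psi=0$ gives $\mathbb E\|\xi_0\|^2\le1$, and the normal equations give
$$(\widehat\Psi-\Psi_\lambda)A=(P_m-\mathbb E)[\xi\otimes X].$$
On the event of Lemma 3.2, the excess is therefore $\lesssim\|(P_m-\mathbb E)[\xi\otimes\Gamma_\lambda^{-1/2}X]\|_{HS}^2$.

On the event of Lemma 3.1, apply Cauchy–Schwarz to each coordinate of $\xi$ to obtain
$$\Big\|\int_0^1\xi_s\otimes\Gamma_\lambda^{-1/2}X_s\,ds\Big\|_{HS}^2\lesssim\ell^3\int_0^1\|\xi_s\|^2ds .$$
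Truncating to that event changes the mean by $O(\lambda)$, by Cauchy–Schwarz and (6.2). Chebyshev's inequality then bounds the excess by $O_{\mathbb P}(\ell^3/m)$. $\square$

### 5.2 Concluding remarks

Two effects produce the rate. Different frequencies of the index draw on different frequencies of the noise, whose total power is finite. The index process also sweeps through many cells in each time unit.

The result has limits. It needs the same conditional law at every time $s$, so it does not cover a response measured once per season. Hypothesis (H0) is stronger than the arithmetic $\alpha$-mixing of [14]. For a link that is only Lipschitz, the constants may depend on the link and on the law of $U$.

In Theorem 4.1(i) the response is a separate series. If it were a function of the signal, the cut curves could be glued back together and our estimator applied to them. Finally, the tuning was chosen for the proofs. We have not optimized the logarithms or studied finite samples.

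## 6 Proofs of technical lemmas

*Proof of Lemma 3.1.* Extend $Z|_{[-2,2)}$ to a $4$-periodic function $Z^\sharp$, and put
$$W(s)=\int_0^1\eta(u)Z^\sharp(s-u)\,du.$$
Then $W(s)=\langle\eta,X_s\rangle$ on $[-1,2]$, and $\mathbb EW(s)^2\le\|\eta\|^2$ everywhere. The Fourier coefficients of $W$ are $\hat\eta_jz_j$, where
$$z_j=\tfrac14\int_{-2}^2Z_se^{-i\pi js/2}ds,\qquad\hat\eta_j=\int_0^1\eta(u)e^{-i\pi ju/2}du .$$
By Parseval's identity, $\sum\mathbb E|z_j|^2=1$ and $\sum|\hat\eta_j|^2=4\|\eta\|^2$.

On $\mathbb R/4\mathbb Z$, convolve $\mathbf 1_{[-1/2,3/2]}$ with the probability density proportional to $\cos^{2q}(\pi s/4)$. This density has mass $O(\sqrt q\cos^{2q}(\pi/8))$ outside $[-1/2,1/2]$. For a suitable $q\asymp\ell$, we obtain a trigonometric polynomial $\phi$ of degree at most $q$ with
$$0\le\phi\le1,\qquad\phi\ge\tfrac12\text{ on }[0,1],\qquad\phi\le\lambda\text{ on }[-2,-1].$$
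The Fourier coefficients of $\phi W$ are $y_j=\sum_{|i|\le q}\phi_i\hat\eta_{j-i}z_{j-i}$, with $|\phi_i|\le1$. Parseval's identity and stationarity give
$$\int_0^1W^2\le16\sum_j|y_j|^2,\qquad\sum_j\mathbb E|y_j|^2\le|\eta|^2_{\Gamma_\lambda}. \tag{6.1}$$

The real and imaginary parts of $z_{j-q},\dots,z_{j+q}$ span a subspace of $\mathcal L$ of dimension at most $4q+2$. This subspace does not depend on $\eta$. Let $\chi_j$ be the sum of the squares of an orthonormal basis of it. By Cauchy–Schwarz, almost surely,
$$|y_j|^2\le\chi_j\,\mathbb E|y_j|^2\qquad\text{for all }\eta.$$

Put $p_j=(2q+1)^{-1}\sum_{|i|\le q}\mathbb E|z_{j-i}|^2$, so that $\sum p_j=1$. Indices with $p_j=0$ contribute nothing. For the others, use the exponential tails and allow failure probability $\lambda^6p_j$. With probability at least $1-\lambda^6$,
$$\chi_j\lesssim\ell\,(\ell+\log(1/p_j))^2\qquad\text{for all such }j.$$

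If $p_j\ge\lambda^2$, then $\chi_j\lesssim\ell^3$. By (6.1), these indices contribute $O(\ell^3|\eta|^2_{\Gamma_\lambda})$ to $\sum|y_j|^2$.

If $p_j<\lambda^2$, then $p_j\chi_j\lesssim\ell^3\lambda^2$, while
$$\mathbb E|y_j|^2\le(2q+1)\,p_j\sum_{|i|\le q}|\hat\eta_{j-i}|^2 .$$
These indices contribute $O(\ell^5\lambda^2\|\eta\|^2)=O(\lambda\|\eta\|^2)$. $\square$

*Proof of Lemma 3.2.* Let
$$H=\Gamma_\lambda^{-1/2}\Big(\int_0^1X_s\otimes X_s\,ds\Big)\Gamma_\lambda^{-1/2}.$$
Let $H'$ equal $H$ on the event of Lemma 3.1 and $0$ elsewhere. Then $\|H'\|\lesssim\ell^3$. Since $\mathbb E\|X\|^4\lesssim1$,
$$\mathbb E\|H-H'\|\lesssim\lambda^{-1}\lambda^3=\lambda^2. \tag{6.2}$$
Also $\mathbb EH'^2\preceq O(\ell^3)\,\Gamma_\lambda^{-1}\Gamma$, and the right side has norm $O(\ell^3)$ and trace $O(\ell^3/\lambda)$.

We use the following consequence of Minsker's inequality [19]. Let $\Xi_i$ be independent centered self-adjoint Hilbert–Schmidt operators with $\|\Xi_i\|\le B$. Let $\Sigma=\sum\mathbb E\Xi_i^2$ and $\sigma^2\ge\|\Sigma\|$. For $t\ge\sigma+B/3$,
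$$\mathbb P\Big(\Big\|\sum\Xi_i\Big\|>t\Big)\le14\Big(1+\frac{\operatorname{tr}\Sigma}{\sigma^2}\Big)\exp\Big(-\frac{t^2}{2\sigma^2+2Bt/3}\Big).$$
Take $B\asymp\ell^3$ and $\sigma^2\asymp m\ell^3$. It is likely that the average of $m$ copies of $H'$ is within $O(\ell^2h)=o(n^{-1/3})$ of its mean. It is also likely that none of the copies is truncated. $\square$

*Proof of Lemma 3.3.* Let $W_s=\langle\vartheta,X_s\rangle$. Davydov's inequality gives $|\mathrm{Cov}(W_0,W_s)|\lesssim\beta(s-1)^{1/2}\|W_0\|_4^2$. Hence $\|W_s-W_0\|_2\ge1/2$ for all $s$ beyond a constant $s_*$.

For $0<s\le2$, the triangle inequality over $\lceil s_*/s\rceil$ increments yields $\|W_s-W_0\|_2\gtrsim s$. Put $\sigma_\pm=\|W_s\pm W_0\|_2$ for $0<s\le1$. Since $\|W_{2s}-W_0\|_2\le2\sigma_+$, both $\sigma_+$ and $\sigma_-$ are $\gtrsim s$. Since $\sigma_+^2+\sigma_-^2\ge1$, it follows that $\sigma_+\sigma_-\gtrsim s$.

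The sum and the difference are uncorrelated, so by (H1) the density of $(W_0,W_s)$ is $O(1/s)$. For every cell $I$,
$$\mathbb E\Big(\int_0^1\mathbf 1\{W_s\in I\}\,ds\Big)^2\lesssim\int_0^1\min(b,b^2/s)\,ds\lesssim b^2\ell .$$
For fixed $I$ and $t$, Bernstein's inequality now bounds the deviation by $O(\ell bh+\ell h^2)=O(\ell bh)$, with failure probability $O(n^{-6})$. The same is true with $Y\ge t$ in place of $Y>t$.

By monotonicity, $O(n)$ quantile points suffice to control all $t$ up to an error $1/n$. We take a union bound over these points and over the $O(\ell/b)$ cells that meet $[-B\ell,B\ell]$. For large $B$, the other cells have total probability at most $n^{-5}$. By Markov's inequality, it is likely that their total empirical mass is at most $n^{-2}$.

Thus $\max d_I\lesssim\ell bh$ and $\sum d_I\lesssim\ell^2h$. To conclude, note that on the cell $I$,
$$\mathbb P(W_0\in I)\,\sup_t|\widehat S_\vartheta-S_\vartheta|\le2d_I .\qquad\square$$

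*Proof of Lemma 3.4.* (i) Consider the sets
$$\Omega_j=\{u:\ \|g(u')-g(u)\|\ge|u'-u|/j\ \text{ whenever }|u'-u|\le1/j\}.$$
They cover the points where $g'$ exists and is nonzero. So for some $j$, the intersection $\Omega$ of $\Omega_j$ with an interval of length $1/j$ has $\pi_0=\mathbb P(U\in\Omega)>0$.

Normalize $\|W\|_2=1$, and suppose $\sigma=\mathrm{dist}(U,\mathbb RW)>0$. Write $U=cW+\sigma W'$ with $(W,W')$ orthonormal. Consider the event
$$\{U\in\Omega,\ \|g(U)-\varphi(W)\|\le\rho\sigma\}.$$
For each value of $W$, it confines $W'$ to a set of diameter at most $2j\rho$. By (H1), its probability is at most $4K^2j\rho$. With $\rho=\pi_0/(8K^2j)$ we obtain
$$\|g(U)-\varphi(W)\|_2^2\ge\rho^2\sigma^2\pi_0/2.$$

On $\mathcal P(K)$ there is a uniform $c'>0$ with $\mathbb P(\|g'(U)\|\ge c',\ |U|\le1/c')\ge c'$, and $g'$ is $K$-Lipschitz. So $j$ and a lower bound for $\pi_0$ can be chosen uniformly.

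(ii) Let
$$\omega(u,y)=\sup_{0<|v|\le y}\frac{\|g(u)-g(u-v)-vg'(u)\|}{|v|}.$$
For almost every $u$, this is at most $2K$ and tends to $0$ with $y$.

Let $\rho=\|V\|_2$. Choose an orthonormal pair $(U,U')$ in $\mathcal L$ whose span contains $V$, so that $|V|\le\rho\,|(U,U')|$. The squared norm in question is at most
$$\rho^2\int_{\mathbb R^2}|z|^2\,\omega(z_1,\rho|z|)^2\,Ke^{-|z|/K}dz=o(\rho^2),$$
by dominated convergence. On $\mathcal P(K)$ we have $\omega(u,y)\le Ky$, which gives uniformity. $\square$

*Proof of Lemma 3.5.* Work on the event of Lemma 3.2.

*A good candidate exists.* Since $\operatorname{tr}\Gamma=1$, the min-max principle shows that the $(k+1)$th eigenvalue of $A$ is $O(1/k)$. Let $\Pi$ project onto the first $k$ eigenfunctions, and put $\rho=k^{-1/(4K)}$. Then $\|\theta^{(\rho)}\|\le Kk^{1/4}$, so
$$|\theta^{(\rho)}-\Pi\theta^{(\rho)}|_\Gamma\lesssim k^{-1/4}\le\rho.$$
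Normalize $\Pi\theta^{(\rho)}$ in $|\cdot|_A$ and round it to $\mathcal N$. This gives $\vartheta^*\in\mathcal N$ with $\|U-\langle\vartheta^*,X\rangle\|_2\lesssim\rho=o(a)$.

Let $g_a\in\mathcal G$ interpolate $g$ on $a\mathbb Z\cap[-1/a,1/a]$. On this interval $\|g-g_a\|\le Ka$. Almost everywhere, $\|g-g_a\|/a\to0$ and $g_a'\to g'$. Dominated convergence and the exponential tails give
$$\|g(W)-g_a(W)\|_2=o(a)\quad\text{uniformly over }W\in\mathcal L\text{ with }\tfrac12\le\|W\|_2\le2. \tag{6.3}$$
On $\mathcal P(K)$ these limits are uniform, because $\|g-g_a\|\lesssim a^2$ and $\|g'-g_a'\|\lesssim a$ on the interval.

*The least squares fit is accurate.* Expand $\varphi\in\mathcal G$ in its $O(a^{-2})$ hat functions, with the two extreme ones extended by constants. The criterion of Step 2 then depends on $O(a^{-2})$ averages of bounded scalar or $\mathcal E$-valued variables, with bounded coefficients.

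Apply (3.3) and a union bound over $\mathcal N$. It is likely that the criterion is uniformly within $O(a^{-2}\sqrt\ell\,h)=o(a^2)$ of its expectation. That expectation is a constant plus $\|g(U)-\varphi(\langle\vartheta,X\rangle)\|_2^2$. With $W=\langle\theta_0,X\rangle$, comparison with $(\vartheta^*,g_a)$ gives
$$\|g(U)-\widehat\varphi(W)\|_2=o(a).$$
Here $\|W\|_2=1+O(n^{-1/3})$. By Lemma 3.4(i), after the possible change of sign, $\|W-U\|_2=o(a)$. With (6.3), this yields
$$\|\widehat\varphi(W)-g_a(W)\|_2=o(a). \tag{6.4}$$

*The slope is consistent.* Fix $y>0$. Consider a grid interval $I$ of length $a$ with $\mathbb P(W\in I)\ge ya$. The conditional density of $W$ on $I$ is $O(1/(ya))$, so its conditional variance is $\gtrsim y^2a^2$.

The function $\widehat\varphi-g_a$ is affine on $I$. By (6.4), all such intervals together contribute $o(1)/y^2$ to $\|\widehat\varphi\,'(W)-g_a'(W)\|_2^2$. The other intervals have total probability $O(y\log(1/y))$ for small $y$, and both slopes are bounded by $K$. Letting $n\to\infty$ and then $y\to0$ gives
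$$\|w(X)-g_a'(W)\|_2=o(1).$$

Finally, $\|W-U\|_2=o(a)$ and the bound on the density of $U$ show that $W$ and $U$ lie in the same grid interval with probability $1-o(1)$. Hence $\|g_a'(W)-g_a'(U)\|_2=o(1)$. Since $g_a'(U)\to g'(U)$ in $L^2$, the lemma follows. $\square$
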